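# Singularities as Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murfet and Troiani attach a singularity to every Turing machine that solves a synthesis problem. We determine which singularities arise. Up to a smooth factor, the ideal generated by the error probabilities at the code of a machine can be any ideal defined over $\mathbb Q$. Two states and three steps suffice, and any finite list of singularities is realised by different solutions of a single problem, that of detecting the letter $A$.

The smooth factor cannot be removed. Whatever the data and the time cutoff, only finitely many Turing machines can be isolated singularities, and for almost every machine the loss vanishes on a subspace of about half the full dimension.

> *There is no geometric possibility so horrible that it cannot be found generically on some component of some Hilbert scheme.*
>
> J. Harris and I. Morrison, as quoted in [V, §2.2]

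## 1 Introduction

We study the inverse problem for the construction of Murfet and Troiani [MT], which turns a program into the germ of a real analytic function. That construction grew out of the derivatives of Turing machines of Clift and Murfet [CM] and the treatment of program synthesis as singular learning by Clift, Murfet and Wallbridge [CMW]. Its purpose is to translate the structure of programs into geometry, so it is natural to ask how much geometry it reaches. *Which singularities are programs?*

The known examples are mild. Unused states and symbols give flat directions [CMW]. Error correction makes low-order Taylor coefficients vanish, and one two-state machine has been analysed to second order [MT, §7]. Snikkers, Salazar, Murfet and Troiani give an automaton whose loss vanishes to high order on a one-parameter slice [SSMT, Appendix C]. We know of no earlier description of the image of the construction.

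In algebraic geometry such questions often have the answer "all of them". Mnëv proved this for configurations of points and lines [Mn], and Vakil deduced it for many moduli spaces [V]. From them we take the idea of working up to smooth factors, and of splitting polynomial equations into elementary ones. Writing equations into training data is familiar from the complexity theory of neural networks [AKM].

Two features of the present setting need new arguments. First, the base point is a classical code, so there are no adjustable constants, and *every* entry of the code is a variable. Second, when the simulated state is uncertain the universal machine of [MT] sometimes matches no tuple at all. The head then stalls, and the uncertainty spreads across the tape. We cancel this effect by a perturbation of the opposite sign, and use the order of the description tape to force the cancellation.

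### 1.1 Overview

The paper is arranged as follows.

- Section 2: we write the smooth relaxation as an explicit recursion.
- Section 3: we show that the way two errors combine generates polynomial arithmetic.
- Section 4: we build the machines and prove Theorem A.
- Section 5: we find flat directions for arbitrary machines and prove Theorem B.
- Section 6: we give consequences for the loss function and for learning coefficients.
- Section 7: we discuss what this means for reading program structure from geometry.

#### 1.1.1 The Type of a Program

A *synthesis problem* consists of a finite set $I$ of words, a distribution $q(x)$ with support $I$, a function $y:I\to\{0,1\}$ and a cutoff $t$. A machine $M$ is a *classical solution* if its state after $t$ steps on $x$ is $y(x)$ for all $x\in I$. On the space $W$ of noisy codes put
$$h_x(w)=1-\Delta\mathrm{step}^t(x,w)_{y(x)},\qquad H(w)=\sum_{x\in I}q(x)\,h_x(w)^2 .$$
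The *algebraic singularity* of $M$ is the germ of $H$ at the code $[M]$.

These functions are polynomials, and we take their germs in the affine span $\mathbb W\cong\mathbb R^d$ of $W$. This is the information in their Taylor series, which [MT] expresses through error syndromes. It is also where the kernel of the Hessian lives: in [MT, §7.4] two of the kernel vectors point out of $W$.

Let $\mathfrak a_M$ be the ideal of real analytic germs at $[M]$ generated by the $h_x$. In Lin's terminology [L] it is the *fibre ideal*.

**Definition 1.1.** Let $\mathfrak b=(f_1,\dots,f_r)$ be an ideal of germs in $z=(z_1,\dots,z_k)$. A classical solution $M$ has *type* $\mathfrak b$ if there are analytic coordinates $(z,\xi,\eta)$ centred at $[M]$ in which
$$\mathfrak a_M=(\xi_1,\dots,\xi_p,\;f_1(z),\dots,f_r(z)).$$
We call the $\eta$-space the *smooth factor*.

Two generating sets of an ideal have sums of squares that are *comparable*, meaning that each is at most a constant times the other. Hence $H$ is comparable to $\sum\xi_i^2+\sum f_l^2$. By [MT, §2.2], so is the KL divergence $K$ of the statistical model.

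#### 1.1.2 Singularities as Programs

The $h_x$ have integer coefficients, so every program has a type defined over $\mathbb Q$. There is no other restriction.

**Theorem A.** *Let $\mathfrak b_1,\dots,\mathfrak b_e$ be ideals generated by rational polynomials vanishing at the origin. There are an alphabet containing a letter $A$, a set $I$ of words of length at most three, and two-state Turing machines $M_1,\dots,M_e$ such that:*

1. *each $M_i$ decides in three steps whether a word of $I$ contains $A$;*
2. *$M_i$ has type $\mathfrak b_i$ for this synthesis problem.*

All $d$ coordinates of the code vary here, and the ideals need not be radical.

#### 1.1.3 Degeneracy

Murfet and Troiani assert that a typical code is highly degenerate [MT, §1.1.3]. Our second theorem proves this uniformly in the data, and shows that Theorem A needs its smooth factor. Write $\dim\mathfrak a_M$ for the dimension at $[M]$ of the complex zero set of the $h_x$. It is a lower bound for the corank of the Hessian.

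**Theorem B.** *Each Turing machine $M$ determines an affine subspace $\Lambda_M\subseteq\mathbb W$ through $[M]$ on which $H$ vanishes for every synthesis problem that $M$ solves. Moreover:*

1. *For uniformly random $M$, we have $\dim\Lambda_M/d\to\frac12$ in probability as $d\to\infty$.*
2. *For each $\kappa$, only finitely many machines solve some problem with $\dim\mathfrak a_M\le\kappa$.*
3. *If $\dim\mathfrak a_M=0$, for instance if the Hessian is nondegenerate, then $M$ has two states and at most twelve symbols.*

## 2 Background

### 2.1 Signed Codes

We follow [MT, Appendix C]. The alphabet is $\Sigma=\{0,\dots,n-1\}$ with blank $\Box=0$, and the set of states is $Q=\{0,\dots,m-1\}$ with $m\ge2$. The tuples $\tau=(\sigma,q)$ appear on the description tape in lexicographic order. The head starts on the first letter of the input.

A *signed distribution* on a finite set is a real function with sum one. We identify an element of the set with the distribution concentrated on it. A point $w\in\mathbb W$ assigns to each tuple a triple
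$$w_\tau=(w_\tau^{\rm sym},w_\tau^{\rm state},w_\tau^{\rm dir})$$
of signed distributions on $\Sigma$, $Q$ and $\{\mathrm L,\mathrm S,\mathrm R\}$. Thus $d=nm(n+m)$.

The *error coordinates* at $[M]$ are the weights of the values that differ from those in $[M]$. Near $[M]$ the set $W$ is their nonnegative orthant. We write $\mathfrak m$ for the ideal they generate, and $\equiv$ for congruence modulo $\mathfrak m^2$.

### 2.2 The Step Function

A configuration consists of a distribution $\mathbf q$ on states and distributions $\mathbf s_i$ on symbols, where $i\in\mathbb Z$ is measured from the head. Put
$$\pi_{\sigma,q}=\mathbf s_0(\sigma)\,\mathbf q(q),\qquad \omega_\tau=\pi_\tau\prod_{\tau'>\tau}(1-\pi_{\tau'}),\qquad \omega_X=\prod_\tau(1-\pi_\tau).$$
The weights $\omega_\tau$ and $\omega_X$ sum to one. A step first computes
$$(\mathbf s',\mathbf q',\mathbf d)=\sum_\tau\omega_\tau\,w_\tau+\omega_X\cdot(\mathbf s_0,\mathbf q,\mathrm S).\tag{1}$$
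It replaces $\mathbf s_0,\mathbf q$ by $\mathbf s',\mathbf q'$, and then simultaneously replaces each $\mathbf s_i$ by
$$\mathbf d(\mathrm L)\,\mathbf s_{i-1}+\mathbf d(\mathrm S)\,\mathbf s_i+\mathbf d(\mathrm R)\,\mathbf s_{i+1}.\tag{2}$$

This is the relaxation of the staged pseudo-UTM in [MT, Appendix C], where each elementary update is applied to independent samples of its arguments. Indeed, the scan matches $\tau$ with probability $\pi_\tau$ and then overwrites the staging tape, so the last match wins. A staging square that still holds $X$ causes no update. The formulas are polynomial, so they hold on all of $\mathbb W$ and on its complexification.

**Lemma 2.1.** *Suppose that at some step on input $x$ the machine $M$ uses the tuple $\tau=(\sigma,q)$. At that step*
$$\omega_X\equiv(1-\mathbf s_0(\sigma))+(1-\mathbf q(q)),$$
$$\omega_{\sigma^*,q}\equiv\mathbf s_0(\sigma^*)\quad(\sigma^*>\sigma),\qquad \omega_{\sigma,q^*}\equiv\mathbf q(q^*)\quad(q^*>q),$$
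*and $\omega_{\tau'}\equiv0$ for all other $\tau'\ne\tau$.*

*Proof.* The germs $1-\pi_\tau$ and $\pi_{\tau'}$, for $\tau'\neq\tau$, lie in $\mathfrak m$. If $\tau'$ differs from $\tau$ in both places then $\pi_{\tau'}\in\mathfrak m^2$. If $\tau'<\tau$ then $\omega_{\tau'}$ is divisible by $\pi_{\tau'}(1-\pi_\tau)$. Finally, $\omega_{\tau'}\equiv\pi_{\tau'}$ for $\tau'>\tau$, and $\omega_X\equiv1-\pi_\tau$. ∎

**Lemma 2.2.** *Let $Q=\{0,1\}$, $\mathbf s_0=\sigma$ and $\mathbf q(1)=u$. Then*
$$\omega_{\sigma,0}=(1-u)^2,\qquad\omega_{\sigma,1}=u,\qquad\omega_X=u(1-u).$$
*If also $w^{\rm state}_{\sigma,0}(1)=a$ and $w^{\rm state}_{\sigma,1}(1)=1$, then $\mathbf q'(1)$ equals*
$$\Phi(u,a):=u+u^2-u^3+(1-u)^2a=1-(1-u)^2(1+u-a).\tag{3}$$

*Proof.* Substitute $\pi_{\sigma,0}=1-u$ and $\pi_{\sigma,1}=u$ in (1). ∎

We identify ideals by a standard criterion.

**Lemma 2.3.** *Suppose some analytic germs vanish on a submanifold $\mathcal Z$ through the origin, and the common kernel of their differentials has dimension at most $\dim\mathcal Z$. Then they generate the ideal of $\mathcal Z$.*

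*Proof.* Choose $\operatorname{codim}\mathcal Z$ of the germs with independent differentials. They generate the ideal of a submanifold which contains $\mathcal Z$ and has the same dimension. ∎

## 3 The Arithmetic of Errors

The function $\Phi$ describes how two false acceptances combine. We show that it suffices to write down any system of equations.

The solution $a$ of $\Phi(v,a)=0$ is $\bar v:=1+v-(1-v)^{-2}$. Define
$$u*v=\Phi(u,\bar v).$$
The linear part of $\bar v$ is $-v$, and that of $u*v$ is $u-v$.

**Definition 3.1.** A *circuit* is a sequence $v_0,\dots,v_s$ of analytic germs in $z_1,\dots,z_k$ vanishing at the origin, with
$$v_0=0,\qquad v_i=1-\sqrt{1-z_i}\quad(1\le i\le k),$$
together with a *gate* for each $j>k$. The gate is a triple $(\alpha,\beta,\gamma)$ of indices at most $j$, exactly one of which equals $j$, such that $v_\gamma=v_\alpha*v_\beta$. A germ is *constructible* if it occurs in a circuit.

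The germs $v_1,\dots,v_k$ are local coordinates. By concatenation, any finite set of constructible germs occurs in one circuit.

**Proposition 3.2.** *There is an integer $\nu>0$ such that $g$ and $z_i+g$ are constructible for every $g$ in the ideal $\nu\,(z_1,\dots,z_k)^2$ of $\mathbb Z[z]$.*

*Proof.* If two of $u$, $v$, $u*v$ are constructible then so is the third. Every germ $a$ vanishing at the origin equals $\bar v=0*v$ for a unique such germ $v$. Hence for constructible $u$ the map
$$\Phi_u:a\longmapsto\Phi(u,a)$$
permutes the constructible germs. It is an affine map of slope $(1-u)^2$.

Let $\mathcal T$ be the additive group of germs $g$ for which $a\mapsto a+g$ permutes the constructible germs. Conjugation by $\Phi_u^{\pm1}$ shows that $\mathcal T$ is closed under multiplication by $(1-u)^{\pm2}$. Taking $u=v_i$ gives multiplication by $1-z_i$, so $\mathcal T$ is a $\mathbb Z[z]$-module. Both $0$ and $z_i=\Phi(v_i,v_i)$ are constructible. It therefore suffices to find $\nu$ with $\nu z_iz_j\in\mathcal T$ for all $i,j$.

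Let $u$ be constructible, and put $U=1-u$ and $u'=\Phi(u,u)=1-U^2$. The maps $\Phi_{u'}$ and $\Phi_u^2$ both have slope $U^4$. Evaluating them at $u$ shows that $\Phi_{u'}\Phi_u^{-2}$ is translation by
$$U^2(1-U+U^2)-U^4(1+U-U^2)=U^2(1-U)(1-U^3).$$
Dividing by $U^2$, we obtain
$$\theta(u):=u\,\big(1-(1-u)^3\big)\in\mathcal T.$$
The same holds for $\hat u=\Phi(u,0)=1-U^2(2-U)$ in place of $u$.

Regard $\theta(u)$ and $\theta(\hat u)$ as polynomials in $u$. Both have a double root at $0$. At any other root of the first, $U$ is a primitive cube root of unity. There $|1-\hat u|=\sqrt7$, so the second does not vanish. Their greatest common divisor over $\mathbb Q$ is thus $u^2$, and some positive integer multiple $\nu_0u^2$ is a $\mathbb Z[u]$-linear combination of them.

It follows that $\nu_0u^2\in\mathcal T$ for every constructible $u\in\mathbb Z[z]$. Apply this to $z_i$, $z_j$ and $\Phi(z_i,z_j)$. Since $\Phi(z_i,z_j)^2-2z_iz_j$ lies in the ideal $(z_i^2,z_j^2)$ of $\mathbb Z[z]$, we may take $\nu=2\nu_0$. ∎

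**Corollary 3.3.** *After a linear change of coordinates, an ideal generated by rational polynomials vanishing at the origin has constructible generators.*

*Proof.* Rational linear changes of the generators and coordinates put each generator in the form $g$ or $z_i+g$, with $g\in(z)^2$. Substitute $cz$ for $z$ and divide each generator by $c$, where $c$ is a sufficiently divisible integer. Now apply Proposition 3.2. ∎

## 4 From Circuit to Turing Machine

Fix constructible germs $f_1,\dots,f_r$ and a circuit with $f_l=v_{j(l)}$. We build one synthesis problem, with $t=3$, and a classical solution $M_E$ for each $E\subseteq\{1,\dots,r\}$.

### 4.1 The Machines

The alphabet is ordered by
$$\Box\;<\;c_0<\dots<c_s\;<\;A\;<\;\text{high letters}.$$
The *high letters*, in any order, are

- $B_j^0,B_j^1,B_j^2$ and $C_j^1,C_j^2$, for $0\le j\le s$;
- $G_g$, for each gate $g$;
- $D_l$ and $P_l^1,P_l^2,P_l^3$, for $1\le l\le r$.

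We abbreviate $B_0^0$ to $N$, and write $P$ for any of the $P_l^i$.

The machine $M_E$ starts in state $0$. Its next state is $1$ if it reads $A$ or is already in state $1$, and is $0$ otherwise. Every tuple writes $A$ and moves right, with three exceptions:

- $(B_j^i,0)$ writes $C_j^i$ for $i=1,2$;
- $(P_l^i,0)$ writes $\Box$, unless $i=3$ and $l\in E$;
- $(D_l,0)$ moves left if $l\notin E$.

Let $\#\sigma$ denote the symbol written by $(\sigma,0)$. Let $a_\sigma$ and $b_\sigma$ be the weights of the wrong next state in $(\sigma,0)$ and $(\sigma,1)$ respectively. Let $S_\sigma,L_\sigma$ be the weights of Stay and Left in $(\sigma,0)$, and $S'_\sigma,L'_\sigma$ those in $(\sigma,1)$.

The errors $a_\sigma$ will carry the values of the circuit. The written symbols make direction errors visible, since a stray $A$ under the head overrides $c_j$ to first order but does not override a high letter. The letter $D_l$ switches the equation $f_l=0$ on or off.

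### 4.2 The Inputs

We define *prefixes*, each with an index. Superscripts range over all allowed values.

| Prefix | Index |
|---|---|
| $B_0^iB_j^{i'}$ | $j$ |
| $B_j^iC_j^{i'}$ | $0$ |
| $B_\alpha^iG_g$, where $g=(\alpha,\beta,\gamma)$ | $\gamma$ |
| $NP$ and $PN$ | $0$ |

The *endings of index $j$* are $c_j$, $C_j^1$, $C_j^2$ and the letters $G_g$ with $\beta=j$. In addition, $N$ and all the $D_l$ are endings of index $0$.

Let $I_0$ consist of the following words:

- each prefix followed by each ending of the same index;
- the word $NNA$;
- the words $AA\sigma$ for $\sigma\in\Sigma$, where $AA\Box$ means $AA$.

Let $I$ consist of $I_0$ and the *switch words*
$$P_l^1D_lB^0_{j(l)},\qquad P_l^2D_lc_0,\qquad P_l^3D_lc_0\qquad(1\le l\le r).$$
Put $y(x)=1$ exactly when $x$ contains $A$.

On a switch word with $l\notin E$, the machine reads $P_l^i,D_l,\Box$ and stays in state $0$. On every other word it reads the first three squares in order. So each $M_E$ is a classical solution.

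### 4.3 A Family of Exact Solutions

Let $J_0$ consist of the coordinates $a_\sigma$ with $\sigma\ne\Box$, all the $b_\sigma$, and $S_\sigma,L_\sigma$ for the high letters other than the $D_l$. Let $\eta$ denote the remaining error coordinates.

Define a submanifold $\mathcal Z$ through $[M_E]$, parametrised by $(z,\eta)$, as follows. Put $b_\sigma=0$ for all $\sigma$, and
$$a_{B_j^i}=v_j,\qquad a_{c_j}=a_{C_j^i}=\bar v_j,\qquad a_{G_g}=\bar v_\beta,\qquad a_A=a_P=a_{D_l}=0 .$$
Put $S_\sigma=L_\sigma=0$ for the letters $B_j^i$ and $P$. For $\sigma=C_j^i$ let $u=v_j$, and for $\sigma=G_g$ let $u=v_\alpha$. In these two cases determine $S_\sigma,L_\sigma$ by
$$(1-u)^2S_\sigma+uS'_\sigma+u(1-u)=0,\qquad(1-u)^2L_\sigma+uL'_\sigma=0.\tag{4}$$
The parametrisation is an embedding, because $v_1,\dots,v_k$ and $\eta$ occur among its components.

**Lemma 4.1.** *For $x\in I_0$ the germ $h_x$ vanishes on $\mathcal Z$.*

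*Proof.* Let $x=x_1x_2x_3$ be a prefix and an ending of index $j$. The first step moves exactly right and gives $\mathbf q(1)=u$, where $u=a_{x_1}$.

The second step also moves exactly right. If $x_2$ is a letter $B$ or $P$, this holds because $u=0$. Otherwise, by Lemma 2.2, the left sides of (4) are $\mathbf d(\mathrm S)$ and $\mathbf d(\mathrm L)$.

After two steps $\mathbf q(1)=\Phi(a_{x_1},a_{x_2})$. For the four rows of the table this is
$$\Phi(0,v_j)=v_j,\qquad\Phi(v_j,\bar v_j)=0,\qquad\Phi(v_\alpha,\bar v_\beta)=v_\gamma,\qquad\Phi(0,0)=0 .$$
In each case it is the value of the circuit at the index of the prefix. The head is exactly on $x_3$, so $h_x=\Phi(v_j,\bar v_j)=0$.

If $a_N=S_N=L_N=0$ then $h_{NNA}=a_A$, which vanishes on $\mathcal Z$. On $AA\sigma$ the state is exactly $1$ after one step. It remains so by (1), whatever is on the tape, because all the coordinates $b$ vanish. ∎

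### 4.4 Influence Functions

The coefficients of the linear part of $h_x$ are the influence functions $g_i(x)$ of [MT]. Square brackets around a condition denote $1$ if it holds and $0$ otherwise.

**Lemma 4.2.** *For a prefix $x_1x_2$ and an ending $x_3$,*
$$h_{x_1x_2x_3}\equiv a_{x_1}+a_{x_2}+a_{x_3}+[x_3<A]\,\psi(x_1x_2),$$
*where*
$$\psi(x_1x_2)=[\#x_2=A]\Big(S_{x_2}+a_{x_1}+[\#x_1\ne x_2]\,S_{x_1}+L_{x_1}\Big)+[\#x_1=A]\big(L_{x_1}+L_{x_2}\big).$$
*Moreover $h_{AA\sigma}\equiv b_\sigma$.*

*Proof.* After one step $\mathbf q(1)=a_{x_1}$, the square $\mathbf s_{-1}$ equals $\#x_1$ modulo $\mathfrak m$, and
$$\mathbf s_0\equiv x_2+S_{x_1}(\#x_1-x_2)+L_{x_1}(\Box-x_2),$$
$$\mathbf s_1\equiv x_3+S_{x_1}(x_2-x_3)+L_{x_1}(\#x_1-x_3).$$

Apply Lemma 2.1 to the second step. It gives
$$\omega_X\equiv a_{x_1}+[\#x_1\ne x_2]\,S_{x_1}+L_{x_1}.$$
The only tuples competing with $(x_2,0)$ to first order are $(x_2,1)$ and, when $\#x_1>x_2$, the tuple $(\#x_1,0)$. In the latter case $\#x_1$ is a letter $C_j^i$. Both tuples move right, and only the first leads to state $1$. Hence
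$$\mathbf q'(1)\equiv a_{x_1}+a_{x_2},\qquad\mathbf d(\mathrm S)\equiv S_{x_2}+\omega_X,\qquad\mathbf d(\mathrm L)\equiv L_{x_2}.$$

By (2), the weight of $A$ under the head after this step is, to first order,
$$[\#x_1=A]\,L_{x_1}+[\#x_2=A]\,\mathbf d(\mathrm S)+[\#x_1=A]\,\mathbf d(\mathrm L)\equiv\psi(x_1x_2).$$
In the third step, state $1$ receives weight $a_{x_3}+\omega_{x_3,1}+\omega_{A,0}$ to first order. Lemma 2.1 now gives the formula.

On $AA\sigma$ the third step uses $(\sigma,1)$. Every tuple competing with it to first order leads to state $1$, as does the failure to match. So only $b_\sigma$ contributes. ∎

**Proposition 4.3.** *The germs $h_x$ with $x\in I_0$ generate the ideal of $\mathcal Z$.*

*Proof.* Take a tangent vector killed by all their differentials, and denote its components by the names of the coordinates. By Lemmas 2.3 and 4.1, it suffices to show that its components in $J_0$ are determined by $k$ of them.

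*State errors.* The words $AA\sigma$ give $b_\sigma=0$, and $NNN$ gives $a_N=0$. The words $NB_j^ix_3$ with $x_3$ high show that $a_{B_j^i}$ has a value $\dot v_j$ independent of $i$. They also give $a_{x_3}=-\dot v_j$ for every high ending of index $j$. In particular $\dot v_0=0$, and then $NPN$ gives $a_P=0$.

For each gate, the word $B^0_\alpha G_gC^1_\gamma$ gives $\dot v_\gamma=\dot v_\alpha-\dot v_\beta$. By induction along the circuit, $\dot v_1,\dots,\dot v_k$ determine every $\dot v_j$.

The linear form $\psi(B_0^1B_j^1)$ is identically zero, so $a_{c_j}=-\dot v_j$. Comparing the endings $c_j$ and $C_j^1$, we conclude that *$\psi$ vanishes on every prefix*.

*Direction errors of $B_j^1$ and $B_j^2$.* For $i=1,2$ we have $\psi(NB_j^i)=L_N+L_{B_j^i}$, so $L_{B_j^i}=-L_N$. For $\{i,i'\}=\{1,2\}$ it follows that
$$0=\psi(B_j^iC_j^{i'})-\psi(B_j^{i'}C_j^{i'})=S_{B_j^i}.$$

*Direction errors of $N$.* We now have
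$$\psi(B_0^1N)=S_N-L_N,\qquad\psi(NN)=2S_N+3L_N.$$
Hence $S_N=L_N=0$, and so $L_{B_j^1}=L_{B_j^2}=0$.

*Direction errors of $B_j^0$.* These vanish, because
$$\psi(B_0^1B_j^0)=S_{B_j^0},\qquad\psi(NB_j^0)=S_{B_j^0}+L_{B_j^0}.$$

*Direction errors of $C_j^i$ and $G_g$.* Let $\sigma$ be one of these letters, occurring in the prefixes $B_\alpha^i\sigma$. Then
$$\psi(B^1_\alpha\sigma)=S_\sigma+\dot v_\alpha,\qquad\psi(B^0_\alpha\sigma)=S_\sigma+\dot v_\alpha+L_\sigma.$$
Thus $S_\sigma=-\dot v_\alpha$ and $L_\sigma=0$.

*Direction errors of $P$.* With $\epsilon=[\#P=A]$ we have
$$\psi(PN)=S_P+(1+\epsilon)L_P,\qquad\psi(NP)=\epsilon S_P+L_P.$$
The determinant $1-\epsilon-\epsilon^2$ is $\pm1$, so $S_P=L_P=0$.

Finally $h_{NNA}-a_A\in(a_N,S_N,L_N)$, which gives $a_A=0$. This accounts for all of $J_0$. ∎

### 4.5 Switching Equations On and Off

**Theorem 4.4.** *The machine $M_E$ has type $(f_l:l\in E)$.*

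*Proof.* By Proposition 4.3, it remains to find the ideal that the switch words generate on $\mathcal Z$, in the coordinates $(z,\eta)$. Consider a switch word $PDx_3$ with $D=D_l$. On $\mathcal Z$, the state after two steps is exactly $0$ and
$$\mathbf s_0=L_D\,w^{\rm sym}_{P,0}+S_D\,w^{\rm sym}_{D,0}+(1-L_D-S_D)\,x_3.$$

Suppose $l\in E$. Then $S_D$ and $L_D$ are among the coordinates $\eta$. Where both vanish we have $h_{PDx_3}=a_{x_3}$, so the three switch words give $f_l,0,0$. By Lemma 2.1, the last two have linear parts $S_D$ and $S_D+L_D$. These two therefore generate $(S_D,L_D)$, and the three together generate $(S_D,L_D,f_l)$.

Suppose $l\notin E$. The third classical step uses $(\Box,0)$, and Lemma 2.1 gives
$$h_{PDx_3}\equiv a_\Box+S_D+w^{\rm sym}_{P,0}(A).$$
Each such word has its own letter $P$. We may therefore take $h_{PDx_3}$ as a coordinate on $\mathcal Z$ in place of $w^{\rm sym}_{P,0}(A)$, for all these words at once, keeping $z$ and the other coordinates.

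The ideal on $\mathcal Z$ is now generated by the $f_l(z)$ with $l\in E$ and by some coordinates other than $z$. Adjoining equations for $\mathcal Z$ gives the form required by Definition 1.1. ∎

*Proof of Theorem A.* Write the ideals $\mathfrak b_i$ in disjoint sets of variables, and apply Corollary 3.3 to each. Let $f_1,\dots,f_r$ list all the resulting generators, and let $E_i$ index those of $\mathfrak b_i$. Take $M_i=M_{E_i}$. The variables of the other ideals become part of its smooth factor. ∎

## 5 Flat Directions

Now let $M$ be any classical solution of any synthesis problem. We give three ways to deform its code while keeping every $h_x$ equal to zero.

### 5.1 Overridden Errors

Say that a signed distribution *shows* an element if it gives that element weight $1$ and all larger elements weight $0$. Let $(\sigma'_\tau,q'_\tau,d_\tau)$ be the entries of $[M]$ at $\tau$.

Define $\Lambda_M$ to be the set of $w$ such that, for all $\tau$, the entry $w_\tau^{\rm sym}$ shows $\sigma'_\tau$, the entry $w_\tau^{\rm state}$ shows $q'_\tau$, and $w_\tau^{\rm dir}=d_\tau$. The weights of smaller elements need only sum to zero, so
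$$\dim\Lambda_M=\sum_\tau\big(\max(\sigma'_\tau-1,0)+\max(q'_\tau-1,0)\big).\tag{5}$$

**Lemma 5.1.** *Every $h_x$ vanishes on $\Lambda_M$.*

*Proof.* If $\mathbf s_0$ shows $\sigma$ and $\mathbf q$ shows $q$, then $\pi_{\sigma,q}=1$ and $\pi_\tau=0$ for all later tuples $\tau$. The right side of (1) is then $w_{\sigma,q}$. By induction, each component of the configuration shows its classical value at all times. In particular the final state gives weight $1$ to $y(x)$. ∎

### 5.2 Recoding States

The next deformation adapts the change of basis that preserves the law of a hidden Markov model [IAK].

**Lemma 5.2.** $\dim\mathfrak a_M\ge\min\{(m-1)^2-2,\;n(n+m)\}$.

*Proof.* If some state is never reached on any word, then the $n(n+m)$ coordinates of its tuples can be varied freely. So assume that every state is reached.

For each state $q$ choose a signed distribution $\mathbf e_q$ near $q$. Require $\mathbf e_q=q$ for the initial state, and $\mathbf e_q(q)=1$ for $q=0,1$. This leaves at least $(m-1)^2-2$ parameters.

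Fix $\sigma$, and let $\omega^q$ denote the weights in (1) when $\mathbf s_0=\sigma$ and $\mathbf q=\mathbf e_q$. Consider the linear equations
$$\sum_{q^*}\omega^q_{\sigma,q^*}\,w_{\sigma,q^*}+\omega^q_X\cdot(\sigma,\mathbf e_q,\mathrm S)=\big(\sigma'_{\sigma,q},\,\mathbf e_{q'_{\sigma,q}},\,d_{\sigma,q}\big)\qquad(q\in Q).$$
Their matrix is near the identity, so they have a unique solution, analytic in $\mathbf e$. Summing coordinates and using uniqueness shows that each component of the solution has total weight one. We obtain a point $w(\mathbf e)\in\mathbb W$.

Under $w(\mathbf e)$ the tape evolves classically, and the state is $\mathbf e_q$ whenever the classical state is $q$. Hence every $h_x$ vanishes. Since every state is reached, each $\mathbf e_q$ is a polynomial function of $w(\mathbf e)$. Thus $\mathbf e\mapsto w(\mathbf e)$ is an embedding. ∎

### 5.3 Recoding a Symbol

**Lemma 5.3.** *If $M$ writes only symbols smaller than $n_0$, then*
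$$\dim\mathfrak a_M\ge n-n_0-2-m(m+n_0).$$

*Proof.* We may assume $n>n_0$. Let the tuple $(0,0)$ write $\sigma'$. Change this one entry of the code to
$$\mathbf e=\sigma'+\sum_{\sigma\ge n_0}e_\sigma\,\sigma,\qquad e_\sigma\in\mathbb C,\qquad\sum_{\sigma\ge n_0} e_\sigma=0 .$$
Put $\omega_\sigma=e_\sigma\prod_{\sigma^*>\sigma}(1-e_{\sigma^*})$. When $\mathbf s_0=\mathbf e$ and $\mathbf q=q$, the right side of (1) is
$$\Big(1-\sum_{\sigma\ge n_0}\omega_\sigma\Big)\,w_{\sigma',q}+\sum_{\sigma\ge n_0}\omega_\sigma\,[M]_{\sigma,q}.$$

Impose $\sum\omega_\sigma=0$. Given this, the vanishing of the last sum amounts to $(n_0-1)+(m-1)+2$ equations for each $q$. When they all hold, reading $\mathbf e$ has the same effect as reading $\sigma'$. Each run is then the classical run with some copies of $\sigma'$ replaced by $\mathbf e$, so every $h_x$ vanishes.

We have imposed $2+m(m+n_0)$ polynomial equations on $n-n_0$ unknowns, all satisfied at the origin. The bound follows from Krull's height theorem. ∎

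*Proof of Theorem B.* Lemma 5.1 gives the first assertion.

For a uniformly random code, the $2nm$ terms in (5) are independent. A state term has mean $(m-1)(m-2)/(2m)$, which lies between $(m-3)/2$ and $m/2$. The same holds for a symbol term with $n$ in place of $m$. So $\dim\Lambda_M/d$ has mean within $3/(n+m)$ of $\frac12$. Its variance is at most $nm(n^2+m^2)/d^2\le1/(nm)$. Chebyshev's inequality gives part 1.

Suppose $\dim\mathfrak a_M\le\kappa$. Lemma 5.2 bounds $m$. By (5) and Lemma 5.1, every written symbol is smaller than $\kappa+2$. Lemma 5.3 then bounds $n$, which gives part 2.

For $\kappa=0$, Lemma 5.2 forces $m=2$. Lemma 5.3 with $n_0=2$ gives $n\le12$, which is part 3. ∎

In particular $d\le336$ whenever $\dim\mathfrak a_M=0$. For $k>336$, the type $(z_1,\dots,z_k)^2$ therefore occurs, but only with a nontrivial smooth factor.

## 6 Examples

### 6.1 Obstructed Trade-offs

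A vector in the kernel of the Hessian is a change of the code whose effects cancel to first order. Such changes are interpreted in [MT, §7.4] as trade-offs between tuples. Theorem A shows that extending them to higher order can fail in any way that rational equations allow.

For a machine of type $(z^j)$ with $j\ge2$, every $h_x$ vanishes to order at least $j$ along the $z$-axis, and no curve with the same tangent does better. For type $(z_1z_2)$ there are two exact trade-offs whose sum is obstructed. For type $(z_1^2+z_2^3+z_3^5)$ the exact solutions form the $E_8$ surface singularity times a smooth factor. All three behaviours occur among the solutions of one synthesis problem.

### 6.2 The Loss Function Itself

The type determines $H$ up to comparability. If we restrict the allowed errors as in [MT, §7.1], we can also prescribe the function.

For the rest of this section take $E=\{1,\dots,r\}$, so that $M=M_E$ simply scans to the right. Let $J$ consist of $J_0$ and all the $S_{D_l},L_{D_l}$. Let $H_J$ be the restriction of $H$ to the subspace where the other error coordinates vanish.

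We use two standard results [AGV].

- *Splitting lemma.* Let $G(z,\xi)$ be analytic with a critical point at the origin, where $\partial_\xi^2G$ is positive definite. If $\xi^*(z)$ solves $\partial_\xi G=0$, then an analytic change of coordinates turns $G$ into $G(z,\xi^*(z))+\sum\xi_i^2$.
- *Finite determinacy.* If $F$ has finite Milnor number, there is $\delta$ such that every analytic germ congruent to $F$ modulo $(z)^\delta$ is obtained from $F$ by an analytic change of coordinates.

**Theorem 6.1.** *Let $\mathfrak b\subseteq(z)^2$ be generated by rational polynomials, and let $F_1,\dots,F_e$ be any real analytic generators of $\mathfrak b$. Suppose $F=\sum F_i^2$ has finite Milnor number. Then for some machine as above, some input distribution and some analytic coordinates, $H_J$ is a positive multiple of $F(z)+\sum\xi_i^2$.*

*Proof.* Take $\delta$ as above, and let $V$ be the image of $\mathfrak b^2$ modulo $(z)^\delta$. Every element of $\mathfrak b^2$ has the form $\sum\phi_{ij}F_iF_j$ with $\phi$ symmetric. For small $\epsilon$ the matrix $1+\epsilon\phi$ has an analytic square root, so $F+\epsilon\sum\phi_{ij}F_iF_j$ is a sum of squares of elements of $\mathfrak b$. Thus $F$ is interior to the convex cone that such squares generate in $V$.

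Rational polynomials are dense in $\mathfrak b$ modulo $(z)^\delta$, and a convex set has the same interior as its closure. So there are rational polynomials $f_1,\dots,f_r\in\mathfrak b$ whose squares span $V$, with $F=\sum\rho_l^0f_l^2$ in $V$ and all $\rho_l^0>0$. After multiplication by integers the $f_l$ are constructible, by Proposition 3.2. Build $M$ from them.

Let $x_l=P_l^1D_lB^0_{j(l)}$. By the proof of Theorem 4.4, the subspace has coordinates $(z,\xi)$ in which the words other than the $x_l$ generate $(\xi)$, and $h_{x_l}(z,0)=f_l(z)$. For $\epsilon>0$ and $\rho$ near $\rho^0$, a suitable input distribution makes $H_J$ proportional to
$$G=\sum_{x\notin\{x_1,\dots,x_r\}}h_x^2+\epsilon\sum_l\rho_l\,h_{x_l}^2 .$$

At $\epsilon=0$ the matrix $\partial_\xi^2G$ is positive definite. Hence $\partial_\xi G=0$ has a solution $\xi^*$ that is analytic in $(z,\epsilon,\rho)$. We can write $\partial_\xi G(z,\xi)-\partial_\xi G(z,0)$ as an invertible matrix times $\xi$, and $\partial_\xi G(z,0)$ has entries in $\epsilon\mathfrak b$. So $\xi^*$ has entries in $\epsilon\mathfrak b$, and
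$$\epsilon^{-1}G(z,\xi^*)\in\sum_l\rho_lf_l^2+\epsilon\,\mathfrak b^2 .$$

The class of the left side in $V$ is analytic in $(\epsilon,\rho)$. At $\epsilon=0$ it is linear and surjective in $\rho$. By the implicit function theorem, for small $\epsilon>0$ some $\rho$ near $\rho^0$ makes it equal to $F$. Apply the splitting lemma and finite determinacy, and rescale $\xi$. ∎

For example, $z_1^4+\alpha z_1^2z_2^2+z_2^4$ occurs for every real $\alpha$ with $|\alpha|<2$, by taking $\mathfrak b=(z_1^2,z_2^2)$.

### 6.3 Learning Coefficients

The local learning coefficient $\lambda$ of [MT] is the real log canonical threshold of $H$ on a neighbourhood of $[M]$ in $W$. The smoothed model of [MT, §2.2] is also a statistical model on a small neighbourhood of $[M]$ in $\mathbb W$. Let $\lambda_\pm$ be its learning coefficient there.

**Proposition 6.2.** *For the machine with $E=\{1,\dots,r\}$, and with the $f_l$ not all zero,*
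$$\lambda=\frac{|J|}2,\qquad\lambda_\pm=\frac{|J|-k}2+\operatorname{RLCT}_0\Big(\sum_lf_l^2\Big).$$

*Proof.* In Theorem 4.4 there are $|J|-k$ coordinates $\xi$. The threshold is unchanged by comparability, and is additive for sums of nonnegative germs in disjoint variables [Wa, §7]. This gives $\lambda_\pm$.

The subspace where the coordinates in $J$ vanish is the part of $\mathcal Z$ with $z=0$ and all $S_{D_l}=L_{D_l}=0$. Every $h_x$ vanishes there. Therefore $\sum_xh_x=\sum_{i\in J}\phi_iw_i$, with $\phi_i(0)=\sum_xg_i(x)$. Each $g_i(x)$ is nonnegative, because $h_x\ge0$ on $W$.

If $\phi_i(0)=0$, then all the differentials kill the $i$th coordinate vector. For this vector every $\dot v_j$ is zero, being the common value of three distinct components. The proofs of Proposition 4.3 and Theorem 4.4 then make all its components in $J$ zero, which is absurd.

Thus every $\phi_i(0)$ is positive. Near $[M]$ in $W$, the function $H$ is comparable to $(\sum_xh_x)^2$, and hence to $\sum_{i\in J}w_i^2$. This gives $\lambda$. ∎

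## 7 Conclusion

Murfet and Troiani observe that algorithms for the same function can have different geometry. Theorem A shows that no singularity type over $\mathbb Q$ is excluded, and that any finite collection of types can coexist among the solutions of one problem.

It also limits what can be inferred from geometry. An arbitrarily complicated singularity can belong to a machine that only scans three squares for a letter. A large Hessian kernel need not reflect any special algorithm, since about half of all directions are flat for a random machine, owing to the order in which the universal machine reads its description.

Finally, for the machines of Proposition 6.2, the learning coefficient on ordinary noisy codes just counts the coordinates with nonzero influence. On signed codes it records the threshold of an arbitrary singularity. A statistical reading of the Taylor series must therefore take the boundary of $W$ into account.

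## Appendix A. Questions of Scope

### A.1 Do the results depend on the universal machine?

They are proved for the staged pseudo-UTM with its description tape in lexicographic order, as specified in [MT, Appendix C]. Theorem A and Lemma 5.1 use this order, while Lemma 5.2 does not. We make no claim for other relaxations.

### A.2 What remains open?

In Theorem A the alphabet and the input set depend on the ideals. Some parameter must grow, since fixed $n$, $m$ and $t$ allow only finitely many fibre ideals. We have not decided whether two steps suffice, or whether more states would allow the inputs to be all binary words of a given length. We have also not decided whether any of the finitely many machines allowed by part 3 of Theorem B is actually nondegenerate.
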